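# Fair Spectrum Management: Sharp Duality Gaps and Complexity

Claude

*Autonomous unpublished manuscript*

**Abstract**

Consider $K\ge3$ users who share $N$ tones under individual power budgets and treat interference as noise. The crosstalk is arbitrary, and the signal-to-noise ratios are at most a fixed $S\ge1$. Luo and Zhang showed that the Lagrangian duality gap of this problem vanishes asymptotically for concave system utilities. We determine the order of the worst-case gap, in both $N$ and $K$, for every power-mean utility of finite order $p<1$. Let $R=\ln(1+S)$ and $\rho=\ln(1+NS)/(NR)$. For proportional fairness ($p=0$) the worst-case gap is $(1+o(1))R(\rho/2)^{2/K}$ as $N\to\infty$, so exponentially many tones are needed to close it. It has order $R\rho^p$ for $0<p<1$, and order $R\min\{1,K^{1/|p|}\rho\}$ for $p<0$, which includes the harmonic-rate utility. We then study proportional fairness on channels whose users interfere in groups of bounded size on each tone. Any fixed additive accuracy is attainable in polynomial time for large $N$ when $K=O(\ln^2N)$. Under the Exponential Time Hypothesis this fails when $K/\ln^2N\to\infty$ and $K\le N$, even for groups of three.

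**Keywords:** Spectrum management, proportional fairness, duality gap, randomized rounding, complexity

## I. Introduction

When many users share a multicarrier channel, crosstalk makes the choice of their power spectra a nonconvex problem. A common remedy is to put prices on rate and power and then optimize each tone separately. The accuracy of this dual decomposition is limited by the duality gap. Practical systems have thousands of tones and tens of users, and the gap is usually taken to be negligible at that scale.

This practice rests on the time-sharing argument of Yu and Lui [15] and on the analysis of Luo and Zhang [9]. The latter proved that the continuous problem has no gap, and that the gap of the discretized problem tends to zero along a subsequence. Their theorem treats the sum-rate, proportional fairness, harmonic-rate and min-rate utilities alike, and they asked for explicit bounds at finite $N$. Their sequel [10] gives the rate $O(1/\sqrt N)$ under Lipschitz assumptions, and $O(1/N)$ for flat channels. Bi and Tang [2] sharpened the sum-rate estimate by refining the Shapley–Folkman lemma. General estimates of this kind [1], [4], [14] concern objectives that are sums over blocks, whereas fair utilities couple the tones and need not be Lipschitz. On the complexity side, [9] proved NP-hardness of the fair problems for three or more tones, and the two-tone cases were settled in [7], [8]. These results do not address approximation when the tones greatly outnumber the users.

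In this paper, we show how far the asymptotic duality theorem of [9] can be strengthened for fair utilities. For proportional fairness, no bound $C(K)N^{-c}$ with $c>2/K$ holds uniformly over channels. With 50 users and 4096 tones, the gap can exceed 69% of the interference-free rate $R$, and guaranteeing 10% requires more than $10^{24}$ tones. For every other power mean, polynomially many tones suffice, and we find the exact order for each finite $p<1$. The main tool for these other means is a rounding theorem whose loss per user does not depend on the number of users. Finally, we show that proportional fairness has two distinct thresholds. The dual stops being accurate when $K$ reaches the order of $\ln N$. It can still be repaired in polynomial time up to the order of $\ln^2N$, and under the Exponential Time Hypothesis (ETH) no further.

## II. Problem Formulation

We use the discrete model of [9], with each power budget scaled to one. An allocation $s=(s_k^n)\ge0$ is *feasible* if $\frac1N\sum_ns_k^n\le1$ for every $k$. The signal-to-interference-plus-noise ratio (SINR) of user $k$ on tone $n$, and the rate of that user, are
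$$\gamma_k^n=\frac{s_k^n}{\sigma_k^n+\sum_{j\ne k}\alpha_{kj}^ns_j^n},\qquad u_k(s)=\frac1N\sum_{n=1}^N\ln(1+\gamma_k^n).$$
The coefficients $\alpha_{kj}^n\ge0$ are arbitrary. Throughout, we assume $\sigma_k^n\ge1/S$ for some $S\ge1$, and we write
$$R=\ln(1+S),\qquad L=\ln(1+NS),\qquad \ell=L/N,\qquad \rho=\ell/R .$$
Thus $R$ bounds the rate of a user, and $\ell$ bounds the contribution of one tone. We have $1/N\le\rho\le1$, and $\rho$ has order $(\ln N)/N$ for fixed $S$.

The system utilities are the power means
$$M_p(u)=\Big(\frac1K\sum_ku_k^p\Big)^{1/p}\quad(p\le1,\ p\ne0),\qquad M_0(u)=\Big(\prod_ku_k\Big)^{1/K},$$
extended by continuity to $u\ge0$. They are concave and nondecreasing. The cases $p=1,0,-1$ are the sum-rate, proportional fairness and harmonic-rate utilities of [9].

Let $P_N^*$ be the maximum of $M_p(u(s))$ over feasible $s$. The dual value is
$$D_N^*=\inf_{\lambda,\mu\ge0}\ \sup_{s,t\ge0}\Big\{M_p(t)+\sum_k\lambda_k\big(u_k(s)-t_k\big)+\sum_k\mu_k\Big(1-\frac1N\sum_ns_k^n\Big)\Big\}.$$
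We study the worst-case gap
$$\Delta_p=\Delta_p(K,N,S)=\sup\,(D_N^*-P_N^*),$$
where the supremum runs over all channels with the given $K$, $N$ and $S$.

### Mixed strategies

A *mixed strategy* assigns to each tone a finitely supported distribution on power vectors, called *modes*, so that the budgets hold in expectation. Its rates $u_k$ are the expected rates. A tone is *mixed* if it uses more than one mode. By Jensen's inequality, we still have $u_k\le R$, and each tone contributes at most $\ell$. The next two lemmas are forms of the standard convexification and Shapley–Folkman arguments [1], [14].

**Lemma 1:** $D_N^*$ is the supremum of $M_p(u)$ over mixed strategies.

*Proof.* The expression defining $D_N^*$ depends on $s$ linearly through the vector of rates and average powers. We may therefore let this vector range over its convex hull, which consists of the expectations under finitely supported distributions on each tone. Then $D_N^*$ is the dual value of a convex program whose optimal value is the stated supremum. The point $s\equiv1/2$, $t=0$ satisfies all dualized constraints strictly, so strong duality holds [11, Section 28]. ■

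**Lemma 2:** The rates $u$ of any mixed strategy are attained by one with at most $2K$ mixed tones. Moreover, for any user $i$, some feasible allocation has rates $v$ with $v_i\ge u_i$ and $v_k\ge u_k-2K\ell$ for all $k$.

*Proof.* Fix the modes, the expected rates and the expected powers. The mode probabilities satisfy $N+2K$ linear equations, so a basic solution has at most $N+2K$ positive entries. Hence at most $2K$ tones are mixed. On each of them, let user $i$ transmit alone at its mean power. By concavity user $i$ loses nothing, and each other user loses at most $\ell$ per mixed tone. ■

In particular, the sum-rate and min-rate gaps are at most $2K\ell$.

## III. Duality Gap Analysis

The lower bounds in Theorems 1 and 3 use two kinds of users.

- A *free user* has noise $1/S$ on every tone and neither causes nor receives crosstalk. It attains rate $R$.
- A *competing pair* consists of two users with noise $1/S$ on tone 1 and a large noise $\Gamma$ on the other tones. Their only crosstalk is with each other, on tone 1, with coefficient $\Gamma$.

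On tone 1, the SINRs of a competing pair have product at most $\Gamma^{-2}$. The other tones give each member a rate of at most $1/\Gamma$. So in every feasible allocation the rates $v,v'$ of the pair satisfy
$$\min\{v,v'\}\le2/\Gamma,\qquad \max\{v,v'\}\le\ell+1/\Gamma.\tag{1}$$
In a mixed strategy, the two users can take turns on tone 1 and obtain $\ell/2$ each. Competition for one indivisible item is also the known reason why the natural relaxation of Nash social welfare has an unbounded integrality ratio [3]. We show that this obstruction determines the worst-case additive gap over all interference channels.

### A. Proportional fairness utility

**Theorem 1:** For all $K\ge2$ and $N\ge1$,
$$R(\rho/2)^{2/K}\le\Delta_0\le R(2K\rho)^{2/K}.\tag{2}$$
For fixed $S$, we have $\Delta_0=(1+o(1))R(\rho/2)^{2/K}$ as $N\to\infty$, uniformly in $K\ge3$.

*Proof.* Take one competing pair and $K-2$ free users. Then $D_N^*\ge R(\rho/2)^{2/K}$, while (1) shows that $P_N^*\to0$ as $\Gamma\to\infty$.

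For the upper bound, consider a mixed strategy on any channel, and order its rates as $u_1\le\dots\le u_K$. We may assume $u_1>0$. Lemma 2 with $i=1$ gives feasible rates $v_k\ge u_k(1-2K\ell/u_2)$ for all $k$. Hence
$$M_0(u)-P_N^*\le M_0(u)\min\{1,\,2K\ell/u_2\}.\tag{3}$$
Now $M_0(u)\le R(u_2/R)^{2/K}$ and $\min\{1,x\}\le x^{2/K}$. Together with Lemma 1, this proves (2). The asymptotic constant is established in Appendix A. ■

The channel just used has very large coefficients and changes abruptly between tones. Exponentially many tones are needed even without these features.

**Example:** We describe a channel by its power gains on $[0,1]$, with unit noise and with tones at $f=n/N$. All gains will be 1-Lipschitz and at most 1, so $S=1$.

Let $N$ be large, $K\ge\ln N$ and $m=\lfloor K/\ln N\rfloor$. Take $K-2m$ free users and $m$ pairs. Within each pair, the cross gains equal 1 and the direct gains equal $\max\{f-1+1/N,\,N^{-3}\}$. There is no other crosstalk.

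Taking turns on tone $N$ gives each paired user the rate $R/(2N)$. In a feasible allocation, the two SINRs of a pair on tone $N$ are at most 1 and have product at most $N^{-2}$. The other tones add at most $N^{-3}$ to each rate. The two rates therefore have product at most $4N^{-4}$. With $x=2m(\ln N)/K\in[1,2]$, we obtain
$$D_N^*-P_N^*\ge R\big(e^{-x}-e^{-2x}-o(1)\big)>R/10 .$$

### B. The other power means

*1) Rounding with a loss independent of $K$:* Lemma 2 costs each user up to $2K$ tones. This is harmless in (2), but it would give the wrong dependence on $K$ when $p\ne0$. The next theorem replaces $2K$ by a constant.

**Theorem 2:** For each integer $a\ge1$ there is a constant $C_a$, depending only on $a$, with the following property. For every channel and every mixed strategy with rates $u$, there is a random allocation that is always feasible and whose rates $v$ satisfy
$$\mathbb E\,(v_k+C_a\ell)^{-a}\le u_k^{-a},\qquad k=1,\dots,K.\tag{4}$$
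Consequently, for each $p\in[-a,1]$, some feasible allocation satisfies
$$M_p(v_1+C_a\ell,\dots,v_K+C_a\ell)\ge M_p(u).\tag{5}$$

The proof is in Appendix B. The idea is to draw the modes independently and then let each user rescale its powers to meet its budget. Scaling only downward can cost a rate of order $N^{-1/2}$, so a user must also scale upward when it has power to spare. This increases the interference seen by others. We choose the scaling factors so that their relevant moments are at most one, and the extra interference then cancels on average, however many users cause it.

*2) The order of the gap:* Theorem 2 is matched by the competing pairs.

**Theorem 3:** Let $K\ge3$, $N\ge1$ and $S\ge1$. With constants depending only on $p$,
$$\Delta_p=\Theta(R\rho^p)\quad(0<p<1),\qquad \Delta_p=\Theta\big(R\min\{1,K^{1/|p|}\rho\}\big)\quad(-\infty<p<0).$$

*Proof.* Fix an integer $a\ge\max\{1,-p\}$ and put $C=C_a$. For the upper bounds, let $u$ and $v$ be as in (5).

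Suppose $0<p<1$. Subadditivity of $x^p$ gives $M_p(u)^p\le M_p(v)^p+(C\ell)^p$. Both means are at most $R$, so
$$M_p(u)-M_p(v)\le p^{-1}R^{1-p}(C\ell)^p.$$
For the lower bound, take $m=\lfloor K/3\rfloor\ge K/5$ competing pairs and $K-2m$ free users. Put
$$x=\frac{(K-2m)R^p+m\ell^p}{K}\ge\frac{R^p}3 .$$
By (1), $\limsup_{\Gamma\to\infty}(P_N^*)^p\le x$. Taking turns gives $(D_N^*)^p\ge x+(2^{1-p}-1)\ell^p/5$. Convexity of $x^{1/p}$ now yields
$$\Delta_p\ge\frac{3^{1-1/p}(2^{1-p}-1)}{5p}\,R\rho^p.$$

Suppose $p<0$, and let $h=K^{1/p}M_p(u)$. By (5), $v_k+C\ell\ge h$ for every $k$. If $h>C\ell$, then $v_k\ge(1-C\ell/h)(v_k+C\ell)$, and hence
$$M_p(v)\ge(1-C\ell/h)M_p(u)=M_p(u)-CK^{1/|p|}\ell.$$
If $h\le C\ell$, the last expression is nonpositive and the bound is trivial. Also, the gap never exceeds $R$.

For the lower bound, take one competing pair and $K-2$ free users. Then $P_N^*\to0$ as $\Gamma\to\infty$, whereas
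$$D_N^*\ge\Big(\frac2K(\ell/2)^p+R^p\Big)^{1/p}\ge\frac{4^{1/p}}2\min\{R,\,K^{1/|p|}\ell\}.\qquad■$$

The table collects these results. Its last column gives the number of tones needed to guarantee a gap of at most $\epsilon R$, as $K$ grows with $S$, $p$ and a small $\epsilon$ fixed.

| Utility | Order of $\Delta_p/R$ | Tones needed |
|---|---|---|
| $0<p<1$ | $\rho^p$ | $\Theta(1)$ |
| Proportional fairness | $\rho^{2/K}$ | $2^{\Theta(K)}$ |
| Harmonic-rate | $\min\{1,K\rho\}$ | $\Theta(K\ln K)$ |
| $-\infty<p<0$ | $\min\{1,K^{-1/p}\rho\}$ | $\Theta(K^{-1/p}\ln K)$ |

## IV. Complexity of Proportional Fairness

A large gap shows that the dual value is inaccurate, but another method might still succeed. We now ask when this is possible for $p=0$. The channel data are rational and written in binary, and $S$ is a fixed rational number.

We first separate this question from the cost of solving the dual. A *relaxed solver* returns, for a given set of users, a mixed strategy whose proportional fairness utility is within a factor $1-\epsilon$ of the dual value for those users. A channel is *$d$-local* if, on each tone, the users split into groups of size at most $d$ with no crosstalk between groups. The groups may vary with the tone. Let $U_k$ be the largest rate of user $k$ when all others are silent; it is found by waterfilling.

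**Lemma 3:** Fix $d$. On $d$-local channels with all $U_k\ge\ell$, there is a relaxed solver running in time polynomial in the input size and $1/\epsilon$.

### A. The case of few users

**Theorem 4:** For every $\epsilon\in(0,1/4)$ there are $c>0$, $N_0$ and an algorithm with the following property. On any channel with $N\ge N_0$ and $K\le N^c$, it finds a feasible allocation with
$$M_0(v)\ge P_N^*-4\epsilon R.$$
It calls a relaxed solver at most once, on users with $U_k\ge\ell$. Its remaining running time is $2^{O(K\ln(1/\epsilon)/\ln N)}$ times a polynomial in the sizes of the input and of the solver's output.

The reason is that only users with very small $U_k$ are seriously harmed by rounding. If there are many of them, the optimum is itself small. If there are few, each can be confined to one tone at little cost to the geometric mean. Their tones are then chosen by dynamic programming, using the single-tone convexity proved in [9]. Appendix C proves Lemma 3 and Theorem 4.

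### B. The case of many users

Theorem 4 gives polynomial time when $K=O(\ln^2N)$. Under ETH, this range cannot be enlarged.

**Theorem 5:** Fix $\epsilon\in(0,1/2)$ and $S=1$. Let $K(N)\le N$ be computable in time polynomial in $N$. Consider the problem of distinguishing
$$P_N^*\ge(1-\epsilon)R\qquad\text{from}\qquad P_N^*\le\epsilon R$$
on 3-local channels with $N$ tones, $K(N)$ users and all $U_k\ge\ell$.

1. If $K(N)/\ln^2N\to\infty$, the problem has no polynomial-time algorithm unless ETH fails.
2. If $K(N)\ge N^\delta$ for some $\delta>0$, the problem is NP-hard.

The reduction, given in Appendix D, represents variables by tones and clauses by users. By Lemma 3, the relaxation of these instances can be solved efficiently, so the difficulty lies in passing from it to a feasible allocation.

**Corollary 1:** Consider proportional fairness on $d$-local channels, with fixed $d\ge3$, $S=1$, and $K=K(N)\ge2$ as in Theorem 5.

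1. The worst-case duality gap tends to zero if and only if $K=o(\ln N)$.
2. If $K=O(\ln^2N)$, every fixed additive accuracy is attainable in polynomial time for all large $N$.
3. If $K/\ln^2N\to\infty$ and ETH holds, no polynomial-time algorithm estimates $P_N^*$ within $\beta R$ for any fixed $\beta<1/2$.

The first statement follows from (2), whose lower bound uses a 2-local channel. The others follow from Lemma 3 and Theorems 4 and 5.

## V. Discussions

Although the fair utilities share one asymptotic duality theorem, they need very different numbers of tones. The number is bounded for $0<p<1$, polynomial in $K$ for $p<0$, and exponential at $p=0$. When $\ln N\ll K=O(\ln^2N)$, the proportional fairness gap can be almost all of $R$, and yet one call to a relaxed solver is enough to find a nearly optimal allocation.

These are worst-case statements, and the extremal channel depends on $N$. For fixed $K$ and a channel whose dual values stay bounded away from zero, (3) gives a gap of $O(\rho)$. That decay may begin exponentially late. If the good band of a competing pair is $(1-1/N_1,1]$ and the tones lie at $n/N$, then one continuous channel yields the construction of Theorem 1 for every $N\le N_1$.

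Several points are not settled here. We have not found the leading constant in Theorem 1 for $K=2$, nor the best growth of $C_a$. For the sum-rate and min-rate utilities we give only upper bounds. The reduction in Theorem 5 uses coefficients with $O(K)$ bits, so it does not establish strong NP-hardness.

## APPENDIX

### Appendix A  Proof of the Asymptotic Constant in Theorem 1

The two sides of (2) have ratio $(4K)^{2/K}$, which tends to 1 as $K\to\infty$. It therefore suffices to treat each fixed $K\ge3$. Let $\Lambda=L^{1/4}$, so that $\Lambda\to\infty$ and $\Lambda\rho\to0$. All estimates below are uniform over channels and strategies.

Take a mixed strategy with rates $0<u_1\le\dots\le u_K$ and at most $2K$ mixed tones. By (3),
$$M_0(u)-P_N^*\le R(u_2/R)^{2/K}(u_3/R)^{1/K}\min\{1,2K\ell/u_2\}.$$
If $u_2\ge\Lambda\ell$, the right side is at most $2K\Lambda^{2/K-1}R\rho^{2/K}$. If $u_3\le\Lambda\ell$, it is at most $R(2K\rho)^{2/K}(\Lambda\rho)^{1/K}$. Both bounds are $o(\rho^{2/K})$, so we may assume $u_2\le\Lambda\ell\le u_3$.

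Modify the strategy as follows. On the mixed tones, silence users $3,\dots,K$ and cap the powers of users 1 and 2 at $N/(2KL)$. On the other tones, multiply the powers of users 1 and 2 by $1-1/L$. Every selection of modes is now feasible, and it gives each user $k\ge3$ a rate of at least $(1-2K/\Lambda)u_k$.

Capping a power $s$ at $\beta$ lowers $\ln(1+\gamma)$ by at most $\ln(1+s/\beta)$. The mean power on a tone is at most $N$. By Jensen's inequality, the new expected rates of users $i=1,2$ satisfy
$$u_i'\ge u_i-\frac{u_i}L-\frac{2K\ln(1+2KL)}N=u_i-O(\ell L^{-3/4}).$$
Hence $u_1'u_2'\ge u_1u_2-o(\ell^2)$.

Now vary the mode probabilities to maximize the rate of user 2, keeping that of user 1 equal to $u_1'$. A basic optimal solution has at most one mixed tone, with two modes. Its rate pair thus lies on a segment between two feasible rate pairs $(x_0,y_0)$ and $(x_1,y_1)$, which differ by at most $\ell$ in each coordinate. At position $t$ on this segment, the product of the coordinates is
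$$(1-t)x_0y_0+tx_1y_1-t(1-t)(x_1-x_0)(y_1-y_0)\le\max\{x_0y_0,x_1y_1\}+\ell^2/4.$$
So one endpoint has $v_1v_2\ge u_1u_2-(1/4+o(1))\ell^2$. By subadditivity of $x^{1/K}$,
$$M_0(u)-M_0(v)\le R^{1-2/K}\Big[\big((1/4+o(1))\ell^2\big)^{1/K}+\frac{2K}\Lambda(\Lambda\ell)^{2/K}\Big].$$
Since $K\ge3$, the right side equals $(1+o(1))R(\rho/2)^{2/K}$. ■

### Appendix B  Proof of Theorem 2

We begin with a resampling lemma. Its proof uses the size-bias coupling familiar from Stein's method [12].

**Lemma 4:** Let $\omega$ have independent, finitely valued coordinates $\omega_m$, and let $Y=\sum_my_m(\omega_m)$ with $0\le y_m\le b$. For a function $g\ge0$, let $g^{(i)}(\omega)$ be the maximum of $g$ over points that differ from $\omega$ in at most $i$ coordinates. Then, for $c>0$ and every integer $a\ge1$,
$$\mathbb E[gY]\le\mathbb EY\cdot\mathbb Eg^{(1)},\tag{6}$$
$$\mathbb E[g\,(Y+c)^a]\le(\mathbb EY+c+ab)^a\,\mathbb Eg^{(a)},\tag{7}$$
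$$\mathbb E[g\,(Y+c+ab)^{-a}]\le(\mathbb EY+c)^{-a}\,\mathbb Eg^{(a)}.\tag{8}$$

*Proof.* Obtain $\omega'$ by redrawing coordinate $m$. Then $g(\omega)\le g^{(1)}(\omega')$, and $\omega'$ is independent of $\omega_m$. Hence $\mathbb E[y_mg]\le\mathbb Ey_m\,\mathbb Eg^{(1)}$. Summing over $m$ gives (6), which implies (7) for $a=1$.

Similarly, $\omega'_m$ is independent of $\omega$, and $Y(\omega')\le Y(\omega)+b$. Therefore
$$\mathbb Ey_m\cdot\mathbb E\frac g{Y+c+b}=\mathbb E\frac{y_m(\omega_m')\,g(\omega)}{Y(\omega)+c+b}\le\mathbb E\frac{y_m\,g^{(1)}}{Y+c}.$$
The same inequality holds with the constant $c$ in place of $y_m$. Adding all these inequalities gives (8) for $a=1$.

For $a>1$ we use induction. For (7), apply the case $a=1$ to $h=g(Y+c)^{a-1}$, and note that $h^{(1)}\le g^{(1)}(Y+c+b)^{a-1}$. For (8), bound one factor by $(Y+c+b)^{-1}$ and apply the case $a=1$ to $h=g(Y+c+ab)^{1-a}$. Here $h^{(1)}\le g^{(1)}(Y+c+(a-1)b)^{1-a}$. ■

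We prove (4) with
$$B=(3a+3)^a,\qquad C_a=3a+5+2a(a+1)+6B.$$
If $N=1$, then $u_k\le\ell$ and the zero allocation works. Assume $N\ge2$.

*Step 1: Trimming.* For each user $k$, list all pairs (tone, mode) in decreasing order of that user's power. Their probabilities sum to $N$. Set the user's power to zero on an initial part of the list with total probability 2, splitting a mode into two copies if necessary.

Let $\beta_k$ be the largest remaining power. The expected power removed is at least $2\beta_k$. Hence $\beta_k\le N/2$, and the remaining expected total power is at most $N-2\beta_k$. By Jensen's inequality, the removal lowers $Nu_k$ by at most $2\ln(1+NS/2)\le2L$.

Next, set every power that is at most $1/(NS)$ to zero. This lowers $Nu_k$ by at most $1\le2L$. Neither operation harms any other user.

Draw the trimmed modes $\omega_1,\dots,\omega_N$ independently. Let $V_k=\sum_n\ln(1+\gamma_k^n)$ for the resulting allocation. Its terms are independent and lie in $[0,L]$, and
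$$\mathbb EV_k\ge Nu_k-4L.\tag{9}$$

*Step 2: Rescaling.* Divide the positive powers of user $k$ into classes $(b/2,b]$, where $b=\beta_k,\beta_k/2,\beta_k/4,\dots$. At most $\log_2(N^2S)\le3L$ classes can occur. For each of them, let $T$ be the sum of the user's drawn powers in that class. Multiply those powers by
$$\theta=\frac{\mu}{T+(a+2)b},\qquad\text{where }\mu=\mathbb ET+b.$$
The class now uses power at most $\mu$. The values of $b$ sum to at most $2\beta_k$, so the values of $\mu$ sum to at most $N$. The new allocation is therefore always feasible. Let $v$ be its rate vector.

*Step 3: Linearization.* Fix $k$, and put
$$W=V_k+C_aL,\qquad W'=Nv_k+C_aL,\qquad G_i=(W-iL)^{-a-1}\quad(0\le i\le2a+1).$$
Changing one mode changes $W$ by at most $L$, so $G_i^{(j)}\le G_{i+j}$ whenever $i+j\le 2a+1$.

On each tone where user $k$ is active, let $q_n=1/\gamma_k^n$ and $\eta_n=1/(1+q_n)$, both taken before rescaling. Sums over $n$ below run over these tones. Note that $\eta_n\le1$ and $\sum_n\eta_n\le V_k$. Rescaling multiplies $q_n$ by
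$$z_n=\Big(\pi_0+\sum_{j\ne k}\pi_j\theta_j\Big)\Big/\theta_k .$$
Here $\theta_j$ is the factor applied to an active user $j$ on tone $n$. The weights $\pi_0$ and $\pi_j$ are the shares of the noise and of user $j$ in the denominator of $\gamma_k^n$. They sum to one and depend only on $\omega_n$.

The function $1/\ln(1+1/q)=\int_0^1q^t(1+q)^{1-t}\,dt$ is concave. The map $x\mapsto(\sum_i1/x_i)^{-1}$ is concave and increasing on positive vectors. Hence $1/W$ is a concave function of $(q_n)$, and its tangent plane gives
$$\frac1{W'}\le\frac1W\Big(1+\sum_n\frac{\eta_n}W(z_n-1)\Big).$$
The bracket is a convex combination of 1 and the $z_n$. By convexity of $x^a$,
$$(W')^{-a}\le W^{-a}+G_0\sum_n\eta_n(z_n^a-1).\tag{10}$$

*Step 4: One tone.* Let $\mathbb E_n$ denote expectation conditional on $\omega_n$. This conditioning fixes $\eta_n$, the weights $\pi$, and the class of each active user on tone $n$. For an active user $j$, let $b_j,\mu_j$ be the parameters of that class, and let $Y_j$ be its total over the other tones. Then
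$$\theta_j\le\frac{\mathbb EY_j+2b_j}{Y_j+2b_j+ab_j},\qquad \frac1{\theta_k}\le\frac{Y_k+(a+3)b_k}{\mu_k},\qquad \mathbb EY_k\le\mu_k-b_k.$$
Apply (8) to $Y_j$ with $c=2b_j$, and then apply (7) to $Y_k$. This gives
$$\mathbb E_n\big[G_0\theta_j^a\theta_k^{-a}\big]\le\mu_k^{-a}\,\mathbb E_n\big[G_a\,(Y_k+(2a+3)b_k)^a\big]\le\Big(1+(3a+2)\frac{b_k}{\mu_k}\Big)^a\mathbb E_nG_{2a}.$$
The first inequality also holds, trivially, when $\theta_j$ is replaced by 1. Since $b_k\le\mu_k$, convexity bounds the last prefactor by $1+Bb_k/\mu_k$. Moreover, $z_n^a\le(\pi_0+\sum_j\pi_j\theta_j^a)\theta_k^{-a}$. Consequently,
$$\mathbb E_n[G_0z_n^a]\le(1+Bb_k/\mu_k)\,\mathbb E_nG_{2a}.\tag{11}$$

*Step 5: Summation.* A class of user $k$ contains at most $2T/b$ tones. Combining (10) and (11), we obtain
$$\mathbb E(W')^{-a}\le\mathbb EW^{-a}+\mathbb E\big[V_k(G_{2a}-G_0)\big]+2B\sum_{\text{classes}}\frac{\mathbb E[TG_{2a}]}\mu .$$
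Let $Z=W-(2a+1)L$, so that $V_k\le Z\le W$. The mean value theorem gives $G_{2a}-G_0\le2a(a+1)LZ^{-a-2}$. By (6), each of the at most $3L$ terms of the last sum is at most $\mathbb EZ^{-a-1}$. With $\kappa=(2a(a+1)+6B)L$, it follows that
$$\mathbb E(W')^{-a}\le\mathbb E\big[Z^{-a}(1+\kappa/Z)\big]\le\mathbb E(Z-\kappa)^{-a}=\mathbb E\big(V_k+(a+4)L\big)^{-a}.$$
Apply (8) with $g=1$, $Y=V_k$, $b=L$ and $c=4L$. By (9), the right side is at most $(Nu_k)^{-a}$. This proves (4).

For (5), monotonicity of power means shows that the order-$p$ mean of the random variable $v_k+C_a\ell$ is at least $u_k$. Equivalently, $\mathbb E\,\phi(v_k+C_a\ell)\ge\phi(u_k)$, where $\phi(x)=x^p/p$, or $\phi(x)=\ln x$ if $p=0$. Sum over $k$ and choose an outcome that is at least as good as the average. ■

### Appendix C  Proofs of Lemma 3 and Theorem 4

In the computations below, logarithms are replaced by rational approximations with polynomially many bits.

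*Proof of Lemma 3.* Letting the users take turns gives each of them the rate $U_k/K$. Mix this strategy, with weight $\epsilon/4$, into any given mixed strategy. Each rate keeps at least the fraction $1-\epsilon/4$ of its value. Since $\ell\ge1/(2N)$, each rate is now at least $\epsilon/(8KN)$.

Put $\delta=\epsilon^2/(64KN)$. Cap all powers at $1/\delta$ and round them down to multiples of $\delta/S$. Capping a power $s$ lowers $\ln(1+\gamma)$ by at most $\delta s$, and rounding lowers it by at most $\delta$. Each rate thus falls by at most $2\delta$, which is at most the fraction $\epsilon/4$ of its value. So strategies on this grid, with all rates at least $\epsilon/(16KN)$, come within a factor $1-\epsilon/2$ of the dual value.

Each group on each tone has at most $(S/\delta^2+1)^d$ grid modes. Rates and powers are linear in their probabilities. Replace the logarithm in $\sum_k\ln u_k$ by a piecewise linear interpolant with error at most $\epsilon/4$ on $[\epsilon/(16KN),R]$. The result is a linear program of polynomial size, and its solution has the required accuracy. Finally, couple the groups on each tone through one uniform random variable. This gives a distribution of polynomial support on every tone. ■

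*Proof of Theorem 4.* Choose $0<c\le1/5$ with $6c\ln(1/\epsilon)\le\epsilon$, and put
$$\tau=3K^2\ell/\epsilon^2,\qquad Q=4N\tau.$$
For large $N$ and $K\le N^c$, we have $2\tau\le RN^{-1/2}$ and $2Q\le N^{3c}$.

By approximate waterfilling, label each user *weak* or *strong* so that every weak user has $U_k\le2\tau$, and every strong user has a known single-user allocation of rate at least $\tau$. Let $w$ be the number of weak users. Then $P_N^*\le RN^{-w/(2K)}$. If this bound is at most $\epsilon R$, any feasible allocation will do. We may therefore assume
$$w\le2K\ln(1/\epsilon)/\ln N.\tag{12}$$
Let $u^*$ be the rate vector of an optimal feasible allocation.

*Weak users.* We claim that, with the strong users silent, every weak user can obtain at least $u_k^*/Q$ while using only one tone. Let $I_k$ be a set of $w$ tones on which user $k$ has the least noise.

First consider the weak users who receive at least half of $u_k^*$ from $I_k$. Each of them keeps its power on its most productive tone in $I_k$ and is silent elsewhere. It obtains at least $u_k^*/(2w)\ge u_k^*/Q$.

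Then treat the other weak users one at a time. At most $w-1$ tones are occupied, so user $k$ can take an unoccupied tone of $I_k$ with power $N$. Let $\sigma$ be its noise there. The tones outside $I_k$ contribute at most $1/\sigma$ to $u_k^*$, so $1/\sigma\ge u_k^*/2$. Since $u_k^*\le2\tau$ and $N\tau\ge1$, the new rate is
$$\frac{\ln(1+N/\sigma)}N\ge\frac12\min\Big\{\frac1\sigma,\frac1N\Big\}\ge\frac{u_k^*}Q.$$
This proves the claim.

For a set $A$ of weak users, let $g_n(A)$ be the largest product of their rates when only they use tone $n$, with powers at most $N$. Put $g_n(\emptyset)=1$. The logarithm of this product is concave in the logarithms of the powers [9, proof of Theorem 5]. Comparison with the full-power allocation bounds the optimal log-powers by a polynomial in the input size. The ellipsoid method [5] therefore finds, in polynomial time, an allocation within a factor 2 of $g_n(A)$.

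Start from $F_0(\emptyset)=1$ and $F_0(A)=0$ for $A\neq\emptyset$, and run the recursion
$$F_n(A)=\max_{A'\subseteq A}F_{n-1}(A\setminus A')\,g_n(A')$$
with these approximate values. It takes $O(3^wN)$ steps. It yields an allocation of the weak users on at most $w$ tones with
$$\prod_{k\text{ weak}}v_k\ge(2Q)^{-w}\prod_{k\text{ weak}}u_k^*.$$

*Strong users.* Call the relaxed solver on the strong users alone. The geometric mean of the returned rates is at least $1-\epsilon$ times that of their rates $u_k^*$. Mix in, with weight $\epsilon$, the strategy in which they take turns using their known single-user allocations. This costs at most a factor $1-\epsilon$ and makes every rate at least $\epsilon\tau/K=3K\ell/\epsilon$.

Pass to a basic solution as in Lemma 2. Silence the strong users on the mixed tones and on the tones occupied by weak users. There are at most $3K$ such tones, so each rate loses at most a further factor $1-\epsilon$.

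The combined allocation is feasible. By (12) and the choice of $c$,
$$M_0(v)\ge(1-\epsilon)^3(2Q)^{-w/K}P_N^*\ge(1-\epsilon)^3e^{-\epsilon}P_N^*\ge P_N^*-4\epsilon R.$$
The running time also follows from (12). ■

### Appendix D  Proof of Theorem 5

Consider formulas with $m$ clauses, at most three literals per clause, and at most three occurrences of each variable. Their satisfiability problem is NP-hard, by a linear-size reduction from 3-SAT [13]. By the sparsification lemma [6], it has no $2^{o(m)}$-time algorithm under ETH. We may assume that no clause contains both a variable and its negation.

Given such a formula, choose the least $N\ge3m$ with $\epsilon K(N)/\ln N\ge m$. In case 1, for every $\xi>0$ the value $N=\lceil e^{\xi m}\rceil$ qualifies when $m$ is large, so $N=2^{o(m)}$. In case 2, $N$ is polynomial in $m$. Write $K=K(N)\ge m$ and $\Gamma=8\lceil1/\epsilon\rceil^K$.

Assign a distinct tone to each variable and a user to each clause. A clause user has noise 1 on the tones of its variables and noise $\Gamma$ elsewhere. Two clause users have mutual crosstalk $\Gamma$ on a tone if they contain its variable with opposite signs. All other crosstalk is zero, and the remaining $K-m$ users are free. This channel is 3-local, has all $U_k\ge\ell$, and can be constructed in time polynomial in $N$.

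Suppose the formula is satisfiable. Each clause user chooses a true literal and transmits on its tone with power $N$. No two active users interfere, so each clause user obtains $\ell$. Hence
$$P_N^*\ge R\rho^{m/K}\ge RN^{-m/K}\ge e^{-\epsilon}R\ge(1-\epsilon)R.$$

Suppose the formula is unsatisfiable, and take any feasible allocation. Two users with opposite literals cannot both have SINR above $1/\Gamma$ on the corresponding tone. If every clause user exceeded $1/\Gamma$ on the tone of one of its variables, the corresponding literals would be consistent and would satisfy the formula. So some clause user has SINR at most $1/\Gamma$ on all tones of its variables. Its rate is at most $3/(N\Gamma)+1/\Gamma\le4/\Gamma$. Since $R=\ln2$,
$$P_N^*\le R\Big(\frac4{\Gamma R}\Big)^{1/K}\le\epsilon R.$$

In case 1, a polynomial-time algorithm distinguishing these alternatives would decide satisfiability in time $2^{o(m)}$. In case 2, the construction is a polynomial-time reduction. ■
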